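\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\vol}{\mathrm{vol}}

\title{\textbf{Power limits of exact selective tests for multiple pairs}\\ \textbf{of clusters after $K$-means clustering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{YH} test whether several pairs of $K$-means clusters have equal means, with Type I error exactly $\alpha$ given all iterations of Lloyd's algorithm. We study how much power a test with this guarantee can gain from pooling many pairs. We assume a known noise variance $\sigma^2$, pre-specified pairs, a fixed dimension and number of iterations, and means drawn independently from $\mathcal N(0,\gamma\sigma^2I)$. As the sample size grows, the power of every exact test is at most that of a scale test based on one $\mathrm{Gamma}(d)$ variable, where $d$ is the number of linear constraints tested. For the test of Yun and He, the bound holds with $d=1$ and equals $\alpha^{1/(1+\gamma)}$, however many pairs are tested. This loss comes from conditioning on a direction. If all $K$ clusters are compared, and $K$ tends to infinity after the sample size, then the test that omits this conditioning has power tending to one whenever $\gamma\sqrt K\to\infty$. No exact test has nontrivial power when $\gamma\sqrt K\to0$.
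\end{abstract}

\section{Introduction}

Clusters found by $K$-means look different from each other even when the data contain no signal, since the algorithm is designed to separate them. A test of whether their means differ must therefore account for how they were found. Selective inference \citep{FST} does so by controlling the Type I error conditionally on the outcome of the clustering; see \citet{NPW} for a review. \citet{GBW} and \citet{CW} construct such tests for one pair of clusters, after hierarchical and $K$-means clustering, respectively. Their model has independent observations
\begin{equation}\label{eq:model}
X_i\sim\mathcal N(\mu_i,\sigma^2I_q),\qquad i=1,\dots,n,
\end{equation}
with arbitrary $\mu_i\in\R^q$ and known $\sigma$. Unknown variances and covariances are treated by \citet{YB} and \citet{CG}.

\citet{YH} extend the $K$-means test to any collection of pairs. In their simulations, the extension beats a Bonferroni correction when the signal is weak, and they suggest that the reason is that their statistic pools the evidence from all pairs. In this work, we ask how much can be gained by such pooling, and how much of the gain their test obtains.

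Two lines of earlier work are close to this question. For a scalar parameter, \citet{KL} and \citet{HT} show that intervals with exact conditional coverage can have infinite expected length. For a multi-dimensional null hypothesis, \citet{LT} point out that the truncated $\chi$ test may lose power because it conditions on a direction. \citet{CG} remove a similar conditioning by Monte Carlo, for one pair of clusters under unknown covariance. These works do not determine how the loss, or the best attainable power, depends on the number of pairs.

\subsection{Exact tests for multiple pairs of clusters}

Let $\cC(X)$ record the assignments made in all iterations of the algorithm, and let $\cC_1,\dots,\cC_K$ be the final clusters, where $K\ge2$. For a nonempty pre-specified set $\cV$ of index pairs, the null hypothesis is
\begin{equation}\label{eq:null}
H_{0,\cV}:\ \bar\mu_{\cC_k}=\bar\mu_{\cC_{k'}}\ \text{ for all }(k,k')\in\cV,
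\end{equation}
where a bar denotes an average over a cluster. It imposes $d\le q(K-1)$ independent linear constraints on $\mu$. We call $\cV$ \emph{connected} if it is the edge set of a connected graph on $\{1,\dots,K\}$. In that case \eqref{eq:null} says that all $K$ means are equal, and $d=q(K-1)$.

Fix $\alpha\in(0,1)$. A test $\phi(X)\in[0,1]$ is \emph{exact} if $\EE_\mu[\phi(X)\mid\cC(X)=\cC^0]=\alpha$ for every outcome $\cC^0$ of positive probability and every $\mu$ that satisfies \eqref{eq:null} for the clusters of $\cC^0$. This is the guarantee in \citet[Theorem 1]{YH}.

We measure power in the random effects model
\begin{equation}\label{eq:alt}
\mu_1,\dots,\mu_n\ \text{ independent }\ \mathcal N(0,\gamma\sigma^2I_q),\qquad\gamma>0,
\end{equation}
and write $\Pow(\phi)$ for $\EE[\phi(X)]$ under \eqref{eq:model} and \eqref{eq:alt}. Conditioning on $X$ shows that
\[
\bar\mu_{\cC_k}-\bar\mu_{\cC_{k'}}=\frac{\gamma}{1+\gamma}\,(\bar X_{\cC_k}-\bar X_{\cC_{k'}})+O_{\PP}(n^{-1/2}).
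\]
Thus a fixed fraction of each observed difference is real, and \eqref{eq:null} fails by a margin that does not shrink with $n$. With $q$ and the number of iterations fixed, and in the limit $n\to\infty$, we prove the following.
\begin{itemize}
\item The power of every exact test is bounded by an explicit function of $d$ and $\gamma$, which is at most $\alpha+\gamma\sqrt d/2$.
\item The power of the test of \citet{YH} is at most $\alpha^{1/(1+\gamma)}$ for every $K$ and $\cV$. Their Bonferroni baseline has no nontrivial power when $\gamma\log K\to0$.
\item For connected $\cV$, the most powerful exact test uses the same statistic without conditioning on its direction. Its detection boundary as $K\to\infty$ is $\gamma\asymp K^{-1/2}$, with no logarithmic gap.
\end{itemize}
In this sense, the effective sample size of the best exact test is of order $K$, and that of the truncated $\chi$ test is at most of order one.

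Section \ref{sec:review} reviews the test of \citet{YH}. Section \ref{sec:upper} gives the upper bounds on power, and Section \ref{sec:test} gives the test that matches them. Section \ref{sec:disc} discusses the assumptions. Proofs are in the Appendix.

Norms and inner products are Euclidean for vectors and Frobenius for matrices, and $B(z,r)$ is a closed ball. We write $G_d$ and $g_d$ for the CDF and density of the Gamma distribution with shape $d$ and scale one. The abbreviation ``whp'' means with probability tending to one as $n\to\infty$.

\section{Test of \citet{YH}}\label{sec:review}

Lloyd's algorithm starts from $K$ observations whose indices are sampled independently of the data, and inference is conditional on these indices. By symmetry we take the initial centers to be $m_k^{(0)}=X_k$, $k\le K$, and call them the \emph{seeds}. At step $j=0,\dots,J$, observation $i$ receives the label $c_i^{(j)}=\arg\min_k\|X_i-m_k^{(j)}\|$, and $m_k^{(j+1)}$ is the average of the observations labeled $k$. The outcome $\cC(X)$ consists of all the labels, and $\cC_k=\{i:c_i^{(J)}=k\}$. Stopping early once the labels repeat gives an equivalent record. Outcomes with an empty cluster count as non-rejections and are omitted from the definition of exactness. Their probability under \eqref{eq:alt} tends to zero.

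Let $\cE$ be the span of the vectors $\mathbf 1_{\cC_k}/|\cC_k|-\mathbf 1_{\cC_{k'}}/|\cC_{k'}|$ for $(k,k')\in\cV$, and let $P_\cE$ be the orthogonal projection onto it. For the data matrix $X\in\R^{n\times q}$, set
\[
U=P_\cE X,\qquad W=X-U,\qquad \cL=\{u\in\R^{n\times q}:P_\cE u=u\},
\]
so that $\dim\cL=d$. The p-value $p_\sigma$ of \citet{YH} is the upper tail probability, at $\|U\|/\sigma$, of the $\chi_d$ distribution truncated to
\[
\{\psi\ge0:\ \cC(W+\psi\sigma U/\|U\|)=\cC(X)\}.
\]
Let $\phi_\sigma=\mathbf 1\{p_\sigma\le\alpha\}$. For a single pair, this is the test of \citet{CW}. The baseline $\phi_{\sigma,\mathrm{Bon}}$ rejects if one of the $|\cV|$ pairwise p-values is at most $\alpha/|\cV|$.

We need the truncation set in all of $\cL$. For $u\in\cL$, the matrix $\Delta=u-U$ has a constant row $\Delta_k$ on each $\cC_k$, so $W+u$ is obtained from $X$ by translating cluster $k$ by $\Delta_k$. For an observation $i$, a step $j$, $k=c_i^{(j)}$ and $l\ne k$, put
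\[
y=X_i-\tfrac12\big(m_k^{(j)}+m_l^{(j)}\big),\qquad w=m_k^{(j)}-m_l^{(j)}.
\]
With all labels held fixed, the translation changes these vectors by amounts $y_\Delta$ and $w_\Delta$ that are linear in $\Delta$. Define the \emph{slack}
\begin{equation}\label{eq:slack}
s_{ijl}(u)=\langle y+y_\Delta,\ w+w_\Delta\rangle .
\end{equation}
It is positive exactly when observation $i$ remains closer to center $k$ than to center $l$. Apart from ties, which form a null set, $\cC(W+u)=\cC(X)$ if and only if $u$ belongs to
\[
\cR=\{u\in\cL:\ s_{ijl}(u)>0\text{ for all }i,j,l\}.
\]
This set is determined by $(\cC(X),W)$. It is cut out by quadratic inequalities and need not be convex or connected.

\section{Upper bounds on the power}\label{sec:upper}

\subsection{Arbitrary exact tests}

Define
\[
\pi_d(\alpha,\gamma)=1-G_d\!\left(\frac{G_d^{-1}(1-\alpha)}{1+\gamma}\right).
\]
This is the largest power with which one $\mathrm{Gamma}(d)$ observation can distinguish scale $1+\gamma$ from scale $1$ at level $\alpha$. The Kullback--Leibler divergence between these laws is $d\{\gamma-\log(1+\gamma)\}\le d\gamma^2/2$, so Pinsker's inequality gives
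\begin{equation}\label{eq:pinsker}
\pi_d(\alpha,\gamma)\le\alpha+\gamma\sqrt d/2 .
\end{equation}

\begin{theorem}\label{thm:all}
Fix $q$, $K$, $J$, $\cV$ and $\gamma$. Under \eqref{eq:model} and \eqref{eq:alt},
\[
\limsup_{n\to\infty}\ \sup_{\phi\ \mathrm{exact}}\ \Pow(\phi)\le\pi_d(\alpha,\gamma).
\]
\end{theorem}

From now on we rescale so that $(1+\gamma)\sigma^2=1$. The entries of $X$ are then independent standard normal variables under \eqref{eq:alt}. Let $\beta=1+\gamma=\sigma^{-2}$ and $H(u)=\|u\|^2/2$. For $b>0$, let $\nu_b$ be the law on $\cR$ with density proportional to $e^{-bH}$. The first step is the standard reduction to a conditional test \citep{LR,FST}.

\begin{lemma}\label{lem:reduce}
Given $(\cC(X),W)$, the law of $U$ is $\nu_\beta$ under $H_{0,\cV}$ and $\nu_1$ under \eqref{eq:alt}. Every exact test satisfies $\int\phi(W+u)\,d\nu_\beta(u)=\alpha$ almost surely.
\end{lemma}

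If $\cR$ were convex, Theorem \ref{thm:all} would follow from a comparison of $H(U)$ with a Gamma variable. Gamma variables are known to be extremal for the variance and the moment generating function of $H(U)$ on convex sets; see \citet{FMW}, who credit the variance bound to Nguyen and Wang. Lemma \ref{lem:gamma} in the Appendix gives the version for power that we need.

The main difficulty is the shape of $\cR$. For example, some distant rearrangement of the clusters might reproduce $\cC(X)$ with a much smaller value of $H$, and it could then dominate $\nu_\beta$. To rule this out, let $\kappa=9^{-J-1}/3$ and define
\[
h_*=\inf_{\cR}H,\qquad \cR^\circ=\{u\in\cR:H(u)<h_*+n^\kappa\},\qquad
N=\{u_0:\ [u_0,u]\subset\cR^\circ\text{ for all }u\in\cR^\circ\},
\]
where $[u_0,u]$ is a line segment. These objects are determined by $(\cC(X),W)$, and they are measurable because they are semialgebraic. The set $N$ is the kernel of $\cR^\circ$ and is convex. Indeed, for $a,a'\in N$ and $u\in\cR^\circ$, the triangle $aa'u$ is a union of segments from $a$ to points of $[a',u]$.

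\begin{proposition}\label{prop:kernel}
In the setting of Theorem \ref{thm:all}, whp $H(U)\le h_*+n^\kappa/2$ and $(U+u)/2\in N$ for every $u\in\cR^\circ$. In particular, $U\in N$ whp.
\end{proposition}

\subsection{Tests that condition on a direction}

The p-value $p_\sigma$ uses only the ray through $U$. By Proposition \ref{prop:kernel}, this ray whp meets $\cR^\circ$ in an interval, which leads to the one-dimensional bound.

\begin{theorem}\label{thm:ray}
In the setting of Theorem \ref{thm:all},
\[
\limsup_{n\to\infty}\Pow(\phi_\sigma)\le\pi_1(\alpha,\gamma)=\alpha^{1/(1+\gamma)},\qquad
\limsup_{n\to\infty}\Pow(\phi_{\sigma,\mathrm{Bon}})\le\alpha^{1/(1+\gamma)}|\cV|^{\gamma/(1+\gamma)}.
\]
\end{theorem}

\begin{remark}
Take $\alpha=0.05$ and $\gamma=1$, so that half of every observed difference is real. The limiting power of $\phi_\sigma$ is then below $0.224$ for all $q$, $K$, $J$ and $\cV$. A limiting power of $0.8$ requires $\gamma>12$.
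\end{remark}

\section{Proposed test for $H_{0,\cV}$}\label{sec:test}

We keep the statistic $\|U\|$ and condition only on $(\cC(X),W)$. Let $\bar\phi=\mathbf 1\{\bar p\le\alpha\}$, where
\[
\bar p=\frac{\int_\cR\mathbf 1\{\|u\|\ge\|U\|\}\,e^{-\|u\|^2/(2\sigma^2)}\,du}{\int_\cR e^{-\|u\|^2/(2\sigma^2)}\,du}.
\]
This test does not depend on $\gamma$.

\begin{theorem}\label{thm:test}
Fix $q$ and $J$, and measure power under \eqref{eq:model} and \eqref{eq:alt}.
\begin{enumerate}
\item[(a)] The test $\bar\phi$ is exact, and it is the most powerful exact test for every $n$, $K$, $\cV$ and $\gamma$.
\item[(b)] For each $K$, let $\cV$ be connected and let $\gamma=\gamma_K$. Then
\begin{align*}
\gamma_K\sqrt K\to\infty\quad&\Longrightarrow\quad\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \Pow(\bar\phi)=1,\\
\gamma_K\sqrt K\to0\quad&\Longrightarrow\quad\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{\phi\ \mathrm{exact}}\Pow(\phi)\le\alpha.
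\end{align*}
\item[(c)] If $q=1$, $J=0$ and $\cV$ is connected, then $\Pow(\bar\phi)\to\pi_{K-1}(\alpha,\gamma)$ as $n\to\infty$, for all $K$ and $\gamma$.
\end{enumerate}
\end{theorem}

By part (c), the bound in Theorem \ref{thm:all} is the best possible one that depends only on $(\alpha,\gamma,d)$. By part (b), its rate in $K$ is attained in every fixed dimension and for every fixed number of iterations. If $K^{-1/2}\ll\gamma_K\ll1/\log K$, the power of $\bar\phi$ tends to one in the iterated limit, while the powers of $\phi_\sigma$ and $\phi_{\sigma,\mathrm{Bon}}$ are at most $\alpha$.

To prove (b), we show that $H$ is spread over a range of order at least $\sqrt K$ under $\nu_1$. This follows, by a mixed volume inequality, from the existence of a long chord through a typical point of $\cR$.

\begin{proposition}\label{prop:chord}
Fix $q$ and $J$. There are $c_1>0$ and $\varepsilon_K\to0$ such that, for connected $\cV$ and under \eqref{eq:alt},
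\[
\liminf_{n\to\infty}\PP\Big(\exists\,\xi\in\cL:\ U\pm\xi\in\cR,\ \ \langle U,\xi\rangle\ge c_1K,\ \ \|\xi\|\le n^{-1/2}\log n\Big)\ge1-\varepsilon_K.
\]
\end{proposition}

\begin{remark}
Moving along the ray strains the boundaries between all clusters at once, so the tightest constraint stops the motion. The displacement $\xi$ instead moves the clusters around each nearly tight constraint as a rigid block, and puts the strain elsewhere. This idea is borrowed from Mermin--Wagner arguments for models with hard-core constraints \citep{Ri,MP}. It uses the fact that the seeds are observations and move with their clusters.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that, under Gaussian random means, pooling the pairs of $K$ clusters lets an exact test detect a signal-to-noise ratio of order $K^{-1/2}$, and no smaller. The truncated $\chi$ test cannot detect any vanishing ratio.

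Our results have several restrictions. Theorem \ref{thm:all} concerns tests that are exact given all iterations. It does not cover tests that are merely conservative, tests that condition only on the final partition, or data-dependent choices of $\cV$. The limit in $n$ is taken before the limit in $K$, and the constant in Proposition \ref{prop:chord} depends on $q$ and $J$. Under \eqref{eq:alt} the data are marginally Gaussian, so knowledge of $\sigma$ is essential. We make no claim about the finite mixtures simulated by \citet{YH}, and it would be of interest to find the boundary for them.

Finally, $\bar p$ is a ratio of $d$-dimensional integrals. A valid Monte Carlo version can be built by the method of \citet{BC}, as \citet{CG} do for their test. We have not bounded the running time needed to approach the power of $\bar\phi$.

\appendix
\section{Appendix}

Appendix \ref{app:lloyd} establishes bounds on the slacks, and Appendix \ref{app:convex} proves two lemmas on convex sets. The results of the main text are proved in Appendix \ref{app:proofs}.

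\subsection{Preliminaries on Lloyd's algorithm}\label{app:lloyd}

The observations are independent with the standard Gaussian law $\Phi$ on $\R^q$. Unless stated otherwise, $q,K,J,\cV,\gamma$ are fixed and $n\to\infty$. We write $Y=\Ot(a_n)$ if $|Y|\le a_n\log^bn$ whp for some fixed $b$. Such bounds are uniform over any observations or displacements on which $Y$ depends. A positive finite function of the seeds lies in $[1/\log n,\log n]$ whp, and is treated as a constant.

A step-$j$ \emph{bisector} is the hyperplane of points equidistant from two step-$j$ centers. We abbreviate $s_{ijl}(U)$ to $s_{ijl}$. It equals $\|w\|$ times the distance from $X_i$ to the corresponding bisector.

Define the \emph{population run} by $\bar m_k^{(0)}=X_k$, with $P_k^{(j)}$ the closed Voronoi cell of $\bar m_k^{(j)}$, and $\bar m_k^{(j+1)}$ the mean of $\Phi$ conditioned on $P_k^{(j)}$. Each new center lies in the interior of the old cell. Hence the centers remain distinct, and all cells have nonempty interiors. The following facts hold whp.

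\begin{itemize}
\item[(F1)] We have $\max_i\|X_i\|\le\log n$. Every rectangular box, of any orientation, with $\Phi$-measure at least $(\log n)^2/n$ contains an observation. This is the $\varepsilon$-net theorem for a VC class \citep{HW}.

\item[(F2)] For $j\le J+1$, $m_k^{(j)}=\bar m_k^{(j)}+\Ot(n^{-1/2})$. For $j\le J$, the label $k$ is used $n\Phi(P_k^{(j)})+\Ot(\sqrt n)$ times at step $j$. To see this, note that the averages of $(1,X_i)\mathbf 1\{X_i\in P\}$ are within $\Ot(n^{-1/2})$ of their means, uniformly over the VC class of polyhedra with at most $K$ facets \citep[Chapter 2]{VW}. The integral of $(1,x)$ over a Voronoi cell with respect to $\Phi$ is locally Lipschitz in the distinct centers, so the claim follows by induction on $j$.

\item[(F3)] Say that $X_i$ \emph{nearly lies} in a polyhedron if it satisfies the defining inequalities up to $\Ot(n^{-1/2})$. By (F2), $X_i$ nearly lies in $P_k^{(j)}$ if $c_i^{(j)}=k$, and also in $P_l^{(j)}$ if $s_{ijl}\le n^{-1/2}$. Fix a finite family of closed polyhedra determined by the seeds. If $X_i$ nearly lies in several of them, then they intersect, and $X_i$ is within $\Ot(n^{-1/2})$ of their intersection. Indeed, the largest violation of an infeasible linear system is bounded away from zero, and that of a feasible system bounds the distance to the solution set up to a constant \citep{Ho}.
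\end{itemize}

To the slack $s_{ijl}$, with $k=c_i^{(j)}$ and $c=c_i^{(J)}$, we attach the polyhedron
\[
F_{ijl}=P_k^{(j)}\cap P_l^{(j)}\cap P_c^{(J)}.
\]
Its dimension is at most $q-1$, where $\dim\emptyset=-1$. Call a cube \emph{$(M,a)$-simple} if, at each step, at most $M$ population cells meet its closure and their centers are at least $a$ apart.

\begin{lemma}\label{lem:slack}
(a) Whp, all slacks are at least $n^{-5/4}/\log n$.

(b) Whp, $s_{ijl}\ge n^{-1+2\kappa}$ whenever $i\le K$ or $\dim F_{ijl}\le q-2$.

(c) Fix $t>0$ and $m$ disjoint cubes of diameter $r$. The probability that each of them is $(M,a)$-simple and contains a non-seed observation with a slack at most $t/n$ has limit superior at most $(Ctr^{q-1}/a)^m$, where $C=C(q,J,M)$.
\end{lemma}

\begin{proof}
Let $\Omega_j$ be the event that (F1)--(F3) hold with fixed powers of $\log n$, that the constants involved lie in $[1/\log n,\log n]$, and that every observation is at least $n^{-5/4}$ from all bisectors of steps before $j$. We show by induction that $\Omega_j$ holds whp for $j\le J+1$. This gives (a).

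\emph{Observations other than the seeds.} Tile $\R^q$ by small cubes of side $\ell=n^{-2/5}$. Consider two data sets in $\Omega_j$ that differ only in $m$ non-seed rows. Suppose that each of these rows has the same small cube, and the same labels before step $j$, in both data sets. Then all labels agree before step $j$, and the centers up to step $j$ differ by $\Ot(\ell/n)=\Ot(n^{-7/5})$. This follows step by step, since a change of that size in the centers cannot move a bisector past an unchanged row.

Now specify $m$ non-seed indices. For each, specify a small cube, its labels before step $j$, and the indices of a bisector of a step at most $j$. Let $h\ge n^{-5/4}$. Given the other rows, the preceding paragraph shows that being within $h$ of the specified bisector confines each row to a fixed slab of width $4h$. Hence
\begin{equation}\label{eq:slab}
\PP\big(\Omega_j,\ \text{each row is as specified and within $h$ of its bisector}\mid\text{other rows}\big)\le(C_qh\ell^{q-1})^m .
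\end{equation}

Take $m=1$ and $h=n^{-5/4}$. By (F1) and (F2), only the $\Ot(\ell^{1-q})$ small cubes that meet $B(0,\log n)$ and lie within $\ell$ of a population bisector can contribute. So the probability that $\Omega_j$ holds and some non-seed observation is within $n^{-5/4}$ of a step-$j$ bisector is $\Ot(n^{-1/4})$.

\emph{The seeds.} At step $0$, the seeds are at constant distance from the union $\Pi_0$ of the step-$0$ bisectors. Put $e_j=9^{-j-1}$ and $\ell_j=n^{-1+e_j}$. For $j\ge1$ we prove, within the same induction, that whp
\begin{equation}\label{eq:seed}
\text{the seeds and all observations within $\ell_j$ of $\Pi_0$ are at least $\ell_j$ from all step-$j$ bisectors.}
\end{equation}
Let $\lambda=\ell_{j-1}$ and $\delta=n^{-1+3e_j}$, so that $\ell_j\ll\delta\ll\lambda$. Let $b$ be uniform on $B(0,\delta)$ and independent of $X$. Form $X'$ by adding $b$ to each seed and applying to every other observation the map
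\[
x\mapsto x+\chi(x)b,\qquad \chi(x)=\min\big\{1,\ (2-2\,\mathrm{dist}(x,\Pi_0)/\lambda)_+\big\}.
\]
This map is bi-Lipschitz, has Jacobian $1+O(\delta/\lambda)$, and is the identity outside finitely many slabs of width $2\lambda$. The squared Hellinger distance between $\Phi$ and its image is therefore $O(\delta^2/\lambda)$. Since $n\delta^2/\lambda=n^{-3e_j}\to0$ and $\delta\to0$, the total variation distance between the laws of $X'$ and $X$ tends to zero. It suffices to prove \eqref{eq:seed} for $X'$.

An observation within $\lambda/2$ of $\Pi_0$ moves exactly with the seeds, and any other moves by at most $\delta$ relative to them. So the step-$0$ labels are unchanged. The set of observations named in \eqref{eq:seed} is also unchanged. It has $\Ot(n\ell_j)$ members, each translated by exactly $b$.

Only $\Ot(n\lambda)$ observations move at all. As long as the labels are unchanged, the subsequent centers thus move by $\Ot(\lambda\delta)=o(n^{-3/2})$. At steps $1,\dots,j-1$, the moving observations are at least $\lambda$ from the bisectors, by \eqref{eq:seed} for those steps. The others are at least $n^{-5/4}$ from them, by $\Omega_j$. Hence no label changes before step $j$, and the step-$j$ centers move by $o(n^{-3/2})$.

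Therefore \eqref{eq:seed} can fail for $X'$ only if $X_i+b$ is within $2\ell_j$ of a step-$j$ bisector of $X$, for one of $\Ot(n\ell_j)$ indices $i$. Averaging over $b$, this has probability $\Ot(n\ell_j^2/\delta)=\Ot(n^{-e_j})$. This completes the induction. Since $e_J=3\kappa$, it also proves (b) for the seeds.

\emph{The rest of (b).} Suppose $i>K$, $\dim F_{ijl}\le q-2$ and $s_{ijl}<n^{-1+2\kappa}$. By (F3), $F_{ijl}$ is nonempty and $X_i$ is within $\ell$ of it, which leaves $\Ot(\ell^{2-q})$ possible small cubes. Also, $X_i$ is within $h=n^{-3/4}$ of the bisector. By \eqref{eq:slab}, the total probability is $\Ot(nh\ell)=\Ot(n^{-3/20})$.

\emph{Part (c).} By (F3), an observation in a simple cube has at most $M^{J+1}$ possible label sequences. It has at most $(J+1)M^2$ bisectors at which its slack can be at most $t/n$, and its distance to such a bisector is at most $h=2t/(na)$. Each bisector leaves at most $C_q(r/\ell)^{q-1}$ possible small cubes. Summing \eqref{eq:slab}, with $j=J+1$, over these choices and over at most $n^m$ tuples of indices gives the claim.
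\end{proof}

\subsection{Two lemmas on convex sets}\label{app:convex}

In both lemmas, $N\subset\R^d$ is any bounded convex set of positive volume.

\begin{lemma}\label{lem:gamma}
Let $H$ be a convex function on $\R^d$ whose level sets have zero volume, and let $\rho_b$ have density proportional to $e^{-bH}$ on $N$. If a test has level $\alpha$ under $\rho_{1+\gamma}$, then its power under $\rho_1$ is at most $\pi_d(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
Let $v(x)=\vol\{u\in N:H(u)\le x\}$. By the Brunn--Minkowski inequality, $v^{1/d}$ is concave on $[\inf_NH,\infty)$. Fix $h\in(\inf_NH,\sup_NH)$ at which $v$ is differentiable. The tangent to $v^{1/d}$ at $h$ gives a function $\tilde v(x)=C(x-x_0)_+^d\ge v(x)$ with the same value and derivative at $h$. Integration by parts gives
\begin{align*}
A&:=\int_{-\infty}^he^{-x}dv(x)=e^{-h}v(h)+\int_{-\infty}^he^{-x}v(x)\,dx,\\
B&:=\int_h^\infty e^{-x}dv(x)=-e^{-h}v(h)+\int_h^\infty e^{-x}v(x)\,dx.
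\end{align*}
So the corresponding quantities for $\tilde v$ satisfy $\tilde A\ge A$ and $\tilde B\ge B$.

The function $I=g_d\circ G_d^{-1}$ is concave, because $g_d$ is log-concave. Hence $\mathcal I(A,B)=(A+B)I(A/(A+B))$ is concave, homogeneous and nonnegative, and so is nondecreasing in each argument. Since $e^{-x}d\tilde v(x)$ is a multiple of a shifted Gamma law,
\[
e^{-h}v'(h)=\mathcal I(\tilde A,\tilde B)\ge\mathcal I(A,B).
\]
Equivalently, the increasing function $h\mapsto G_d^{-1}(\rho_1(H\le h))$ has derivative at least one almost everywhere. Under $\rho_1$ we can therefore write $H=\zeta(\Gamma)$, with $\Gamma\sim G_d$ and $\zeta$ increasing and $1$-Lipschitz. As $\Gamma-\zeta(\Gamma)$ is nondecreasing in $\Gamma$, for $h=\zeta(t)$ we obtain
\[
\mathrm{Cov}_{\rho_1}(H,\mathbf 1\{H>h\})\le\mathrm{Cov}(\Gamma,\mathbf 1\{\Gamma>t\})=t\,g_d(t).
\]
Apply this to $bH$, and put $t_b=G_d^{-1}(\rho_b(H\le h))$. Then
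\[
g_d(t_b)\frac{dt_b}{db}=\mathrm{Cov}_{\rho_b}(H,\mathbf 1\{H>h\})\le\frac{t_b\,g_d(t_b)}{b},
\]
so $t_1\ge t_{1+\gamma}/(1+\gamma)$. By the Neyman--Pearson lemma, the best test rejects when $H>h$, where $t_{1+\gamma}=G_d^{-1}(1-\alpha)$. Its power is $1-G_d(t_1)\le\pi_d(\alpha,\gamma)$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $H(u)=\|u\|^2/2$, let $U$ have density proportional to $e^{-H}$ on $N$, and let $\omega>0$. Suppose that, with probability at least $3/4$, there is $\xi$ with $U\pm\xi\in N$, $\langle U,\xi\rangle\ge\omega$ and $\|\xi\|\le1/2$. Then $H(U)$ falls in any given interval of length $\ell$ with probability at most $13(\ell+1)\sqrt d/\omega$.
\end{lemma}

\begin{proof}
Let $T=H(U)+E$, where $E$ is an independent standard exponential variable, and let $N_t=N\cap\{H\le t\}$. Then $T$ has the log-concave density $f(t)\propto e^{-t}\vol(N_t)$, and $U$ is uniform on $N_t$ given $T=t$. Put $M_t=(N_{t+\omega}+N_{t-\omega})/2\subset N_t$.

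By shrinking $\xi$, we may assume $\langle U,\xi\rangle=\omega$. If $E\ge1/8$, then $H(U\pm\xi)\le T\pm\omega$, so $U\in M_T$. Thus $\PP(U\in M_T)\ge\frac34e^{-1/8}\ge\frac12$.

For $a\in(0,1)$, convexity gives
\[
N_{t\pm a\omega}\supset\tfrac{1\pm a}2N_{t+\omega}+\tfrac{1\mp a}2N_{t-\omega}.
\]
By Minkowski's theorem on mixed volumes \citep[Section 5.1]{Sc}, $\vol(xN_{t+\omega}+x'N_{t-\omega})$ is a homogeneous polynomial of degree $d$ in $x,x'>0$ with nonnegative coefficients. The Cauchy--Schwarz inequality, applied to its terms, yields
\[
\vol(N_{t+a\omega})\,\vol(N_{t-a\omega})\ge(1-a^2)^d\,\vol(M_t)^2.
\]
With $a=1/(2\sqrt d)$, it follows that
\[
\int\sqrt{f(t+a\omega)f(t-a\omega)}\,dt\ge(1-a^2)^{d/2}\,\PP(U\in M_T)\ge\tfrac38 .
\]
Split this integral at $\EE T$ and apply Cauchy--Schwarz to each part. The result is at most $\{2\PP(|T-\EE T|\ge a\omega)\}^{1/2}\le\sqrt2\,\mathrm{sd}(T)/(a\omega)$. Hence $\mathrm{sd}(T)\ge\omega/(8\sqrt d)$.

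A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{LV}. For any $x$, therefore,
\[
(1-e^{-1})\,\PP(x\le H(U)\le x+\ell)\le\PP(x\le T\le x+\ell+1)\le8(\ell+1)\sqrt d/\omega.\qedhere
\]
\end{proof}

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of Lemma \ref{lem:reduce}}

Fix an outcome $\cC^0$, and hence $\cL$. The null hypothesis says that $\mu\in\cL^\perp$. Given $\cC(X)=\cC^0$, the density of $(U,W)$ at $(u,z)$ is then proportional to
\[
e^{-\beta\|u\|^2/2}\,e^{-\beta\|z-\mu\|^2/2}\,\mathbf 1\{\cC(z+u)=\cC^0\}.
\]
Under \eqref{eq:alt}, the same formula holds with $\beta$ replaced by $1$ and $\mu$ by $0$. This gives the two conditional laws. The null laws of $W$ form an exponential family whose natural parameter ranges over all of $\cL^\perp$, so they are complete \citep[Theorem 4.3.1]{LR}. Exactness thus forces $\int\phi(W+u)\,d\nu_\beta=\alpha$ almost surely. All of these laws have the same null sets. \qed

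\subsubsection{Proof of Proposition \ref{prop:kernel}}

Write $P_k=P_k^{(J)}$, $n_k=|\cC_k|$ and $|\Delta|=\max_k\|\Delta_k\|$. Let $\Lambda_k$ be the convex hull of the observations in $\cC_k$. Let $\mathcal D$ be the set of $\Delta$ with $U+\Delta\in\cR$ and $H(U+\Delta)\le H(U)+n^\kappa$, so that $\cR^\circ-U\subset\mathcal D$. For $\Delta\in\mathcal D$, the sets $\Lambda_k+\Delta_k$ lie in different open Voronoi cells and are therefore disjoint. Moreover,
\begin{equation}\label{eq:energy}
H(U+\Delta)-H(U)=\sum_kn_k\big(\langle\bar X_{\cC_k},\Delta_k\rangle+\tfrac12\|\Delta_k\|^2\big).
\end{equation}

\emph{Step 1: $\sup_{\mathcal D}|\Delta|\to0$ in probability.} Fix the seeds, take any sequence of samples satisfying (F1) and (F2), and choose an element of $\mathcal D$ for each. By \eqref{eq:energy}, the vectors $(\Delta_1,\dots,\Delta_K)$ are bounded along the sequence. Let $\Delta$ be a limit point.

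A point lies in $\Lambda_k$ if each orthant around it contains an observation of $\cC_k$. So every compact subset of the interior of $P_k$ is eventually contained in $\Lambda_k$, and the sets $P_k+\Delta_k$ have disjoint interiors. Define $Y(x)=\langle x,\Delta_k\rangle+\|\Delta_k\|^2/2$ for $x\in P_k$. Then
\[
\int e^{-Y}d\Phi=\sum_k\Phi(P_k+\Delta_k)\le1,\qquad\int Y\,d\Phi\le0,
\]
where the second inequality is the limit of \eqref{eq:energy} divided by $n$. Equality must therefore hold in Jensen's inequality. Hence $Y$ is constant almost everywhere, and $\Delta=0$.

\emph{Step 2: the size of $\Delta$.} Suppose that $P_k\cap P_l$ has dimension $q-1$. Let $a_{kl}>0$ be the integral of the Gaussian density over this face. Let $\mathbf n_{kl}$ be its unit normal, pointing into $P_l$, and let $\hat{\mathbf n}_{kl}$ be the corresponding normal of the sample bisector. Define the \emph{opening} $o_{kl}=\langle\Delta_l-\Delta_k,\hat{\mathbf n}_{kl}\rangle$.

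Choose an origin on the sample bisector near a relative interior point of the face, and take $\hat{\mathbf n}_{kl}$ as the last coordinate axis. Put $b_n=(\log n)^3/n$. By (F1), (F2) and the orthant criterion, there is a constant $a>0$ such that
\[
\Lambda_k\supset[-a,a]^{q-1}\times[-a,-b_n],\qquad \Lambda_l\supset[-a,a]^{q-1}\times[b_n,a].
\]
By Step 1 we have $|\Delta|\le a/4$ whp, so disjointness forces $o_{kl}\ge-2b_n$.

The divergence theorem gives $\int_{P_k}x\,d\Phi=-\sum_la_{kl}\mathbf n_{kl}$. By (F2), equation \eqref{eq:energy} becomes
\[
H(U+\Delta)-H(U)=n\sum_{k<l}a_{kl}\,o_{kl}+\tfrac12\sum_kn_k\|\Delta_k\|^2+\Ot(\sqrt n)\,|\Delta|,
\]
where the first sum runs over faces. The first term is at least $-\Ot(1)$. The last term is at most $\frac14\sum_kn_k\|\Delta_k\|^2+\Ot(1)$ in absolute value. Hence $H(U)-h_*=\Ot(1)$, which proves the first claim. With $\epsilon_n=n^{\kappa-1}$, we also obtain
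\begin{equation}\label{eq:size}
|\Delta|^2=\Ot(\epsilon_n),\qquad|o_{kl}|=\Ot(\epsilon_n),\qquad\text{uniformly on }\mathcal D.
\end{equation}

\emph{Step 3: the quadratic terms.} The quadratic part of \eqref{eq:slack} is $Q(\Delta)=\langle y_\Delta,w_\Delta\rangle$. We claim that whp, for all slacks and all $u,u'\in\cR^\circ$,
\begin{equation}\label{eq:quad}
|Q(u-u')|\le s_{ijl}/4 .
\end{equation}
If $\dim F_{ijl}\le q-2$, this follows from \eqref{eq:size} and Lemma \ref{lem:slack}(b).

Otherwise, $F_{ijl}$ spans a hyperplane $\Pi$. Let $k=c_i^{(j)}$ and $c=c_i^{(J)}$. Choose a small open ball, centered in $F_{ijl}$, that meets no population bisector other than $\Pi$. The step-$j$ cells meeting the ball are $P_k^{(j)}$ and $P_l^{(j)}$. The final cells meeting it are $P_c$ and possibly one more cell $P_{c'}$, which then shares with $P_c$ a face contained in $\Pi$. In that case $w/\|w\|=\pm\hat{\mathbf n}_{cc'}+\Ot(n^{-1/2})$, so \eqref{eq:size} gives $\langle\Delta_{c'}-\Delta_c,w\rangle=\Ot(\epsilon_n)$.

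For $\Delta\in\mathcal D$, let $x_0=(m_k^{(j)}+m_l^{(j)})/2$ and define the affine function
\[
f(x)=\langle y_\Delta,w\rangle+\langle x-x_0,w_\Delta\rangle .
\]
Take an observation $X_{i'}$ in the concentric ball of half the radius. Whether its final label is $c$ or $c'$, its step-$j$ constraint says that
\[
\langle X_{i'}-x_0,w\rangle+f(X_{i'})+\Ot(\epsilon_n)
\]
is positive if $c_{i'}^{(j)}=k$, and negative if $c_{i'}^{(j)}=l$.

Let $f_*$ be the maximum of $|f|$ over a $(q-1)$-dimensional disc of constant radius that lies in the sample bisector, well inside the smaller ball. Since $f$ is affine, either $f\ge f_*/2$ or $f\le-f_*/2$ throughout a smaller disc of constant radius. By (F1), there are observations with each of the labels $k$ and $l$ within $b_n$ of that disc. Therefore $f_*=\Ot(\epsilon_n)$.

It follows that the gradient of $f$ along the bisector is $\Ot(\epsilon_n)$. This gradient is the component of $w_\Delta$ orthogonal to $w$. As $x_0$ lies in the bisector, we also get $\langle y_\Delta,w\rangle=f(x_0)=\Ot(\epsilon_n)$. By linearity, both bounds hold for $u-u'$ in place of $\Delta$. Splitting the inner product into its parts along $w$ and orthogonal to $w$ gives
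\[
|Q(u-u')|=\Ot(\epsilon_n^{3/2})=\Ot(n^{-13/9}),
\]
since $\kappa\le1/27$. Lemma \ref{lem:slack}(a) now yields \eqref{eq:quad}.

\emph{Step 4: conclusion.} Each slack satisfies
\[
s((1-t)u_0+tu')=(1-t)s(u_0)+ts(u')-t(1-t)Q(u'-u_0).
\]
By Step 2, $U\in\cR^\circ$. For $u\in\cR^\circ$ and $u_0=(U+u)/2$, this identity and \eqref{eq:quad} give $s(u_0)\ge s(U)/2-s(U)/16\ge s(U)/4$. As $H$ is convex, $u_0\in\cR^\circ$. For any $u'\in\cR^\circ$, a second application shows that every slack is positive on $[u_0,u']$. Hence $u_0\in N$. \qed

\subsubsection{Proofs of Theorems \ref{thm:all} and \ref{thm:ray}}

By Lemma \ref{lem:reduce} and Proposition \ref{prop:kernel}, $\EE[\nu_1(N)]=\PP(U\in N)\to1$. We first transfer this to $\nu_\beta$.

For $u_*\in\cR^\circ$, we have $(u_*+N)/2\subset\cR$. By convexity of $H$,
\[
\int_\cR e^{-H}\ge2^{-d}\int_Ne^{-(H(u_*)+H)/2}.
\]
Letting $H(u_*)\to h_*$ gives $\int_Ne^{(H-h_*)/2}d\nu_1\le2^d$. If $\nu_1(N)\ge1/2$, Markov's inequality then gives $\nu_1(H\le h_*+2d+4)\ge1/4$. Consequently,
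\[
\frac{d\nu_\beta}{d\nu_1}=\frac{e^{-\gamma(H-h_*)}}{\int e^{-\gamma(H-h_*)}d\nu_1}\le4e^{\gamma(2d+4)},
\]
and $\nu_\beta(N)\to1$ in probability.

By Lemma \ref{lem:reduce}, an exact test has level at most $\alpha/\nu_\beta(N)$ under $\nu_\beta(\cdot\mid N)$. When this level is below one, Lemma \ref{lem:gamma} gives
\[
\int\phi(W+u)\,d\nu_1(u)\le1-\nu_1(N)+\pi_d\big(\alpha/\nu_\beta(N),\gamma\big).
\]
The right side does not depend on $\phi$ and converges in probability to $\pi_d(\alpha,\gamma)$. Taking expectations proves Theorem \ref{thm:all}.

For Theorem \ref{thm:ray}, condition also on $U/\|U\|$. Then $H(U)$ has density proportional to $h^{d/2-1}e^{-bh}$ on
\[
S=\{h>0:\sqrt{2h}\,U/\|U\|\in\cR\},
\]
with $b=1$ under \eqref{eq:alt}. The p-value $p_\sigma$ is the upper tail probability for $b=\beta$. Let $S^\circ=S\cap(0,h_*+n^\kappa)$, and let $p^\circ$ be the tail probability computed on $S^\circ$. Since $S\setminus S^\circ$ lies above $S^\circ$, we have $p_\sigma\ge p^\circ$ whenever $H(U)\in S^\circ$.

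By Proposition \ref{prop:kernel}, whp $S^\circ$ is an interval containing $H(U)$. Whp we also have $h_*\ge\sqrt n$, because $H(U)$ is of order $n$ by (F2). Given these two properties of $S^\circ$ and $h_*$, the factor $h^{d/2-1}$ is constant on $S^\circ$ up to a factor $1+O(n^{\kappa-1/2})$. Lemma \ref{lem:gamma}, in dimension one and with the identity function in place of $H$, then bounds the conditional probability of $p^\circ\le\alpha$, given $H(U)\in S^\circ$, by $\pi_1(\alpha,\gamma)+o(1)$. This proves the first bound. The second follows by applying the first to each pair at level $\alpha/|\cV|$ and summing. \qed

\subsubsection{Proof of Proposition \ref{prop:chord}}

Let $A=12\cdot2^J$. We will choose a large constant $L$, then a small $\theta$, then a small $\eta$, all depending only on $q$ and $J$. Put
\[
r=(L/K)^{1/q},\qquad t=\eta\,r^{2-q},\qquad D_s=B(2\mathbf e,s),
\]
where $\mathbf e$ is the first coordinate vector. Tile $\R^q$ by cubes of diameter $r$, called \emph{boxes}, and identify each box with its center. A box is \emph{inner} if it meets $D_2$.

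For an inner box $z$, let $\varrho_z$ be the least positive integer such that every point of $B_z:=B(z,A\varrho_zr)$ is within $\varrho_zr$ of a seed. As $K\to\infty$, the seeds become dense in $D_3$. So, with probability tending to one, every $B_z$ has radius at most $1/100$. We work on this event.

\emph{Step 1: the population run is local.} Fix an inner box $z$. Put $\rho=\varrho_zr$, $\lambda=2^J\rho$ and $a_j=12\lambda-3(2^j-1)\rho$. Then $B_z=B(z,a_0)$ and $a_{J+1}\ge6\lambda$. For $j\le J$ we claim:
\begin{itemize}
\item every point of $B(z,a_j)$ is within $2^j\rho$ of a step-$j$ center;
\item every step-$j$ cell meeting $B(z,a_{j+1})$ lies within $2^j\rho$ of its center.
\end{itemize}
The first statement holds for $j=0$. Assume it for $j$, and take a cell meeting $B(z,a_{j+1})$. The ball of radius $2^{j+1}\rho$ around its center lies in $B(z,a_j)$. The cell therefore has no point whose distance from the center is in $(2^j\rho,2^{j+1}\rho]$, and by convexity it has no point farther away. The new center lies in the cell, which gives the first statement for $j+1$. In particular, every cell meeting $B(z,6\lambda)$ lies within $\lambda$ of its center.

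Set $P_k^{(-1)}=\{X_k\}$. For a slack $s_{ijl}$ with $k=c_i^{(j)}$ and $c=c_i^{(J)}$, its \emph{support} consists of $c$ and the indices of the final cells that meet $P_k^{(j-1)}\cup P_l^{(j-1)}$. By (F3), the displacements of $m_k^{(j)}$ and $m_l^{(j)}$ are whp weighted averages of the $\Delta_{c'}$ with $c'$ in the support. The claim has two consequences.
\begin{itemize}
\item[(L1)] If $F_{ijl}$ meets the closure of an inner box $z$, then $\bar m_{c'}^{(J)}\in B_z$ for all $c'$ in the support. Indeed, $\bar m_c^{(J)}$, $\bar m_k^{(j)}$ and $\bar m_l^{(j)}$ lie in $B(z,2\lambda)$. So $P_k^{(j-1)}\cup P_l^{(j-1)}\subset B(z,4\lambda)$, and the final cells meeting this set have centers in $B(z,5\lambda)$.
\item[(L2)] If $\bar m_{c'}^{(J)}\in D_1$ for some $c'$ in the support, then $F_{ijl}\subset D_{3/2}$. Indeed, for the box $z$ containing that center, $P_{c'}^{(J)}\subset B(z,2\lambda)$. This suffices if $c'=c$. Otherwise, say, $P_k^{(j-1)}\subset B(z,4\lambda)$, and so $P_k^{(j)}\subset B(z,5\lambda)$.
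\end{itemize}

\emph{Step 2: defective boxes are rare.} A box meeting $D_3$ is \emph{empty} if it contains no seed. It is \emph{crowded} if it contains a seed within $\theta r$ of another seed. An inner box $z$ is \emph{regular} if $\varrho_z=1$ and no crowded box meets $B_z$. A regular box is \emph{tight} if it contains a non-seed observation with a slack at most $t/n$, and is \emph{good} otherwise. Inner boxes that are not good are \emph{bad}. Empty, crowded and tight boxes are \emph{defective}.

Let $z$ be regular, and put $c_0=e^{-25/2}/(q+1)$. Then each step-$j$ center in $B(z,a_j)$ is at least $c_0^j\theta r$ from all other step-$j$ centers. This holds for $j=0$. For the induction, a new center in $B(z,a_{j+1})$ is the Gaussian mean of a cell in $D_3$ that contains a ball of diameter $c_0^j\theta r$. The distance to any facet of that cell has uniform average at least $1/(q+1)$ times its maximum, as holds for any nonnegative affine function on a convex body. The Gaussian density varies on $D_3$ by a factor at most $e^{25/2}$. So the new center is at least $c_0^{j+1}\theta r$ from the boundary of the cell, as required. By packing, regular boxes are $(M,c_0^J\theta r)$-simple for some $M=M(q,J,\theta)$.

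Fix $m$ boxes. The probability that all are empty is at most $e^{-Lm/C_q}$. For small $\theta$, at least $m/3^q$ of them have disjoint $\theta r$-neighborhoods, and each of these needs its own pair of seeds to be crowded. So the probability that all are crowded is at most $\{L^2(2\theta)^q\}^{m/3^q}$. By Lemma \ref{lem:slack}(c), the probability that all are tight is at most $\{C(q,J,\theta)\eta\}^m$ in the limit $n\to\infty$.

If all $m$ boxes are defective, one of the three types occurs at least $m/3$ times. Thus, for any $p>0$, we can choose $L,\theta,\eta$ so that the limit superior of this probability is at most $p^m$ for all $m$.

At most $(2qe)^s$ face-connected sets of $s$ boxes contain a given box. Given $b>0$, choose $p$ with $4qe\,p^b\le1/2$. A union bound shows that the following holds, except with probability at most $C_qr^{-q}2^{-1/(2r)}$ in the limit $n\to\infty$:
\begin{equation}\label{eq:animal}
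\begin{gathered}
\text{in every connected set of at least $1/(2r)$ boxes, each meeting $D_3$,}\\
\text{the fraction of defective boxes is less than $b$.}
\end{gathered}
\end{equation}
The exceptional probability tends to zero as $K\to\infty$. The constant $b=b(q,J)$ is fixed in the next step.

\emph{Step 3: a function that is constant near bad boxes.} A \emph{chain} from $x\in D_1$ is a sequence of inner boxes $z_1,\dots,z_m$ such that $x\in B_{z_1}$, consecutive balls $B_{z_a}$ intersect, and $B_{z_m}\not\subset D_1$. Let $\psi(x)$ be the least number of good boxes in a chain from $x$, and set $\psi=0$ outside $D_1$. By prepending a box to a chain, we see that
\begin{equation}\label{eq:osc}
\text{$\psi$ is constant on $B_z$ if $z$ is bad, and varies by at most $1$ on $B_z$ if $z$ is good.}
\end{equation}
We claim that \eqref{eq:animal} implies $\psi\ge1/(8Ar)$ on $D_{1/2}$.

First, if $z$ is bad, then some diameter of $B_z$ meets at least $\varrho_z/3$ defective boxes. For $\varrho_z=1$, either $z$ is tight or a crowded box meets $B_z$. For $\varrho_z\ge2$, minimality gives a point of $B_z$ with no seed within $(\varrho_z-1)r$. A diameter through that point meets at least $\max(1,\varrho_z-2)$ empty boxes.

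Now let $x\in D_{1/2}$, and among the chains attaining $\psi(x)$ take a shortest one. Its non-consecutive balls are disjoint. Put $\Sigma=\sum_a\varrho_{z_a}$. The polygonal path from $x$ through $z_1,\dots,z_m$ to a point of $B_{z_m}\setminus D_1$ has length at most $2Ar\Sigma$, so $\Sigma\ge1/(4Ar)$.

Attach to this path the diameter found above for each bad $z_a$. The boxes whose closures meet the resulting set are face-connected, and their number is between $1/(2r)$ and $C_qA\Sigma$. A box meets at most $3^q$ disjoint balls of radius at least $r$, and hence at most $2\cdot3^q$ balls of the chain. So the set contains at least $\sum_{z_a\text{ bad}}\varrho_{z_a}/(6\cdot3^q)$ defective boxes.

Take $b=1/(12\cdot3^qC_qA)$. Then \eqref{eq:animal} forces $\sum_{z_a\text{ bad}}\varrho_{z_a}<\Sigma/2$. Good boxes have $\varrho_z=1$, so $\psi(x)\ge\Sigma/2$, which proves the claim.

\emph{Step 4: the chord.} Let $\delta=t/(3Arn)$ and $\Delta_c=\delta\,\psi(\bar m_c^{(J)})\,\mathbf e$. Let $\xi$ be the matrix whose rows on $\cC_c$ equal $\Delta_c-\sum_k|\cC_k|\Delta_k/n$. Since $\cV$ is connected, $\xi\in\cL$. For fixed $K$ we have $\|\xi\|=O(n^{-1/2})$. A common translation of all rows changes no slack, so it suffices to check the constraints for $\pm\Delta$.

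Every slack changes by $\Ot(1/n)$, so those of size at least $n^{-1+2\kappa}$ remain positive. Consider a smaller slack $s_{ijl}$. By Lemma \ref{lem:slack}(b), $X_i$ is not a seed. If no center in the support lies in $D_1$, the slack does not change. Otherwise, by (L2) and (F3), $X_i$ lies in an inner box $z$ whose closure meets $F_{ijl}$, and we apply (L1) and \eqref{eq:osc}. If $z$ is bad, then $y_\Delta=w_\Delta=0$. If $z$ is good, then $\|y_\Delta\|,\|w_\Delta\|\le\delta$ and $\|y\|,\|w\|\le Ar$, so for large $n$ the slack changes by at most
\[
2Ar\delta+\delta^2<t/n<s_{ijl}.
\]
Thus $U\pm\xi\in\cR$.

Finally, with $\bar X$ the overall sample mean,
\[
\langle U,\xi\rangle=\langle X,\xi\rangle=\delta\sum_c\psi(\bar m_c^{(J)})\sum_{i\in\cC_c}\langle X_i-\bar X,\mathbf e\rangle .
\]
By Step 1 and (F3), whp $\langle X_i-\bar X,\mathbf e\rangle\ge1/2$ in every cluster with $\bar m_c^{(J)}\in D_1$. Whp at least $n\Phi(D_{1/4})/2$ observations lie in $D_{1/4}$, and their clusters have $\bar m_c^{(J)}\in D_{1/2}$. By Step 3,
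\[
\langle U,\xi\rangle\ge\frac{\delta n\,\Phi(D_{1/4})}{32Ar}=\frac{\eta\,\Phi(D_{1/4})}{96A^2L}\,K=:c_1K.
\]
The exceptional probabilities that remain as $n\to\infty$ tend to zero with $K$. \qed

\subsubsection{Proof of Theorem \ref{thm:test}}

(a) The function $H$ has a continuous law under $\nu_\beta$, so $\bar p$ is conditionally uniform under $H_{0,\cV}$. The ratio $d\nu_1/d\nu_\beta$ is increasing in $H$. Optimality follows from Lemma \ref{lem:reduce} and the Neyman--Pearson lemma.

(b) The second implication follows from Theorem \ref{thm:all} and \eqref{eq:pinsker}. For the first, take $\xi$ from Proposition \ref{prop:chord}. Since $\|U\|=\Ot(\sqrt n)$, we have $H(U\pm\xi)\le H(U)+\Ot(1)$. Proposition \ref{prop:kernel} then gives $U\pm\xi\in\cR^\circ$, and hence $U\pm\xi/2\in N$.

Fix $\varepsilon\in(0,1/4)$. By Markov's inequality, outside an event of probability at most $(\varepsilon_K+o(1))/\varepsilon$, the conditional probability of such a chord given $(\cC(X),W)$ is at least $1-\varepsilon$. Then $\nu_1(N)\ge1-\varepsilon$, and Lemma \ref{lem:spread} applies to $\nu_1(\cdot\mid N)$ with $\omega=c_1K/2$.

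Let $h_1$ be the $\varepsilon$-quantile of $H$ under $\nu_1$, and let $\ell=\gamma_K^{-1}\log\{1/(\alpha\varepsilon)\}$. If $H(U)\ge h_1+\ell$, then
\[
\bar p\le\frac{\nu_\beta(H\ge h_1+\ell)}{\nu_\beta(H\le h_1)}\le\frac{e^{-\gamma_K\ell}}{\varepsilon}=\alpha .
\]
The conditional probability of not rejecting is therefore at most
\[
\nu_1(H<h_1+\ell)\le2\varepsilon+\frac{26(\ell+1)\sqrt{qK}}{c_1K}.
\]
The last term tends to zero when $\gamma_K\sqrt K\to\infty$. Let $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$.

(c) The displaced seeds are distinct at every point of $\cR$, so their order is constant on connected subsets of $\cR$. By Proposition \ref{prop:kernel}, $\cR^\circ$ is whp connected and contains $U$. Number the clusters by the order of their seeds on $\cR^\circ$, and let $\mathcal O$ be the part of $\cR$ with this order. As $N\subset\mathcal O$, both $\nu_1(\mathcal O)$ and $\nu_\beta(\mathcal O)$ tend to one in probability.

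A point belongs to $\mathcal O$ exactly when, for each $k<K$, the gap between the displaced seeds $k$ and $k+1$ exceeds
\[
2\max\Big\{\max_{i\in\cC_k}(X_i-X_k),\ \max_{i\in\cC_{k+1}}(X_{k+1}-X_i)\Big\}.
\]
The excesses $x_1,\dots,x_{K-1}$ are affine coordinates on $\cL$ in which $\mathcal O$ is the positive orthant. If $u_0$ is its vertex, then
\[
H(u)=H(u_0)+\sum_ka_kx_k+\tfrac12\|u-u_0\|^2,\qquad \|u-u_0\|^2\le n\Big(\sum_kx_k\Big)^2,
\]
where $a_k$ is the sum of the entries of $u_0$ over the clusters after the $k$th.

The entries of $u_0$ sum to zero, and the clusters of $W+u_0$ occupy non-overlapping intervals. Hence $a_k$ is at least $|\cC_k||\cC_{k+1}|/n$ times the difference between the mean and the minimum of cluster $k+1$. Whp this gives $a_k\ge n/\log n$.

By dominated convergence, the variables $a_kx_k$ converge under $\nu_b(\cdot\mid\mathcal O)$ to independent exponential variables of rate $b$, and the quadratic term vanishes in the limit. So $b\{H-H(u_0)\}$ converges in law to $G_{K-1}$ for $b=1$ and $b=\beta$. Therefore $\Pow(\bar\phi)\to\pi_{K-1}(\alpha,\gamma)$. \qed

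\end{document}
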